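# An Ohm's law bound and the range of information routing in oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective states can select the paths along which an oscillator network communicates. Much less is known about how much information the best state can deliver to a distant unit. Here we study this question for independent white-noise inputs and attractive states, in which no effective coupling is negative. We prove that the weak-noise information rate is at most half the square root of a directed conductance. The constant is optimal, and the bound holds at every noise level if the couplings are globally monotone. For equal, weak noise and bounded total gain per unit, the best phase-locked rate over distance $n$ is of order $n^{-3}$ with reciprocal gains and $n^{-1/2}(\log n)^{3/2}$ in general, whatever the network size. Periodic states can do far better. On a lattice with one suitable coupling function, periodic drive connects any two sites at a distance-independent weak-noise rate in three or more dimensions. In one and two dimensions no attractive state can.

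---

Oscillations are thought to give biological networks a way of changing their communication pathways without rewiring [1]. Kirst, Timme and Battaglia [2] made this idea quantitative by treating signals as fluctuations around a collective reference state. The state sets the effective couplings, and with them the direction in which information is shared. They identified anisotropic couplings as the origin of directed routing and observed that time-dependent states give time-dependent routes.

If the state is a resource for communication, what is the most it can achieve? In particular, can a well-chosen state carry an input across an arbitrarily large network at a non-vanishing rate?

Information rates of a given linear system follow from its spectra [3]. The closest network study, by Baggio et al. [4], treats time-invariant linear dynamics with readout noise and shows that non-normal amplification improves transmission. Electrical quantities are known to control broadcasting on trees [5], and have been used to describe communication by steady flows [6]. The loss of a single message has been analyzed along noisy relay chains [7] and in layered Gaussian averaging networks [8]. Dimension thresholds appear in the latter work and in the coherence of consensus networks [9]. These results do not bound the throughput of a recurrent network uniformly over its dynamical states.

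Here we derive such a bound for attractive dynamics, allowing feedback, nonlinearity and arbitrary time dependence. We then determine how much anisotropy and periodic driving each add to the range of a route at weak noise. All proofs are given in the Methods.

## I. Throughput of a Route

Consider finitely many phase oscillators,

$$d\phi_k=\Big[\omega_k(t)+\sum_{l\ne k}\gamma_{kl}(\phi_l-\phi_k)\Big]dt+\varepsilon\sigma_k\,dW_k .\tag{1}$$

The $\gamma_{kl}$ are smooth and $2\pi$-periodic, the drives $\omega_k$ are bounded and continuous, $\sigma_k>0$, and the $W_k$ are independent Brownian motions. Phases are lifted to $\mathbb R$. A *reference state* $\phi^{\rm ref}$ is a solution with $\varepsilon=0$, and we start (1) at $\phi^{\rm ref}(0)$.

As in [2], the inputs are the signals. For a source $i$ and a target $j\neq i$, let

$$I_\varepsilon(T)=I\big(W_i|_{[0,T]};\ \phi_j|_{[0,T]}\big)$$

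be the mutual information, in nats, between the input of the source and the trajectory of the target. As $\varepsilon\to0$ it converges (Methods) to the corresponding quantity $I_0(T)$ for

$$dz_k=\sum_{l\ne k} g_{kl}(t)(z_l-z_k)\,dt+\sigma_k\,dW_k,\qquad z(0)=0,\tag{2}$$

where $g_{kl}=\gamma_{kl}'(\phi_l^{\rm ref}-\phi_k^{\rm ref})$ is the *gain* of the link $l\to k$. The *weak-noise rate* is

$$R=\liminf_{T\to\infty}I_0(T)/T .$$

The delayed measures of [2] compare phases at two instants. In contrast, $R$ counts the new information that arrives per unit time.

We call a state *attractive* if all gains are nonnegative at all times. Examples are the in-phase state of a positively coupled Kuramoto network and a leader–follower pair with one restoring and one vanishing gain. In a *phase-locked* state the gains are constant.

## II. An Ohm's Law Bound for Information Routing

Suppose the gain of $l\to k$ cannot exceed $K_{kl}$. Define the directed conductance

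$$\mathcal C=\min_{v}\ \sum_k\frac{\sigma_i^2}{\sigma_k^2}\Big(\sum_{l\ne k} K_{kl}\,(v_l-v_k)_+\Big)^2,\tag{3}$$

where the potentials satisfy $0\le v_k\le1$, $v_i=1$ and $v_j=0$.

**Theorem 1.** *Let $dx_k=f_k(t,x)\,dt+\sigma_k\,dW_k$ with deterministic initial condition. Let $f$ be continuous, and $C^1$ in $x$ with bounded Jacobian. Assume that everywhere*

$$0\le\partial_lf_k\le K_{kl}\quad(l\ne k),\qquad \sum_l\partial_lf_k\le0 .$$

*Then for every $T>0$,*

$$I\big(W_i|_{[0,T]};\ x_j|_{[0,T]}\big)\le \frac T2\sqrt{\mathcal C}.$$

No stationarity or weak noise is assumed. Periodic couplings are not monotone everywhere, but the theorem applies to them as follows.

**Corollary.** *(a) Every attractive reference state with $g_{kl}(t)\le K_{kl}$ has $R\le\frac12\sqrt{\mathcal C}$.*

*(b) Suppose $0\le\gamma'_{kl}\le K_{kl}$ on closed intervals containing the initial phase differences. Let $p$ be the probability that some difference leaves its interval by time $T$. Then*

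$$I_\varepsilon(T)\le \tfrac T2\sqrt{\mathcal C}+C\sqrt p\,(1+T/\varepsilon^2),$$

*with $C$ independent of $\varepsilon$ and $T$.*

For equal noise and $\sum_lK_{kl}\le\kappa$, Cauchy–Schwarz gives $\mathcal C\le\kappa\,\mathcal C_{\rm el}$. Here $\mathcal C_{\rm el}$ is the electrical conductance between $i$ and $j$ when each pair $\{k,l\}$ has conductance $\max(K_{kl},K_{lk})$. Circuit laws therefore constrain the *square* of the information rate. Three examples with equal noise show that this is the right scaling (Methods).

- A single directed link of gain $K$ has $R=K/2$, which attains the bound.
- A directed chain with gains $K_1,\dots,K_n$ has $\mathcal C^{-1}=\sum_rK_r^{-2}$, and
$$0.368\,\sqrt{\mathcal C}<\frac{\zeta(3/2)}{4\sqrt\pi}\sqrt{\mathcal C}\le R\le\frac12\sqrt{\mathcal C}.\tag{4}$$
- Let the source feed $q$ parallel relays with unit gain, and let the target follow their average with gain $\Gamma$. Then $\mathcal C\le q$, and $R\to\sqrt q/2$ as $\Gamma\to\infty$.

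Attractiveness cannot be dropped. With gains $2$ and $-1$, a ladder of any length has $R$ bounded below, by the amplification mechanism of [4] (Methods).

## III. Range of Phase-Locked Information Routing

Theorem 1 leaves room for compensating distance by adding parallel paths. Locked states can make almost no use of it.

**Theorem 2.** *Consider all finite networks with equal noise and all attractive phase-locked states such that $\sum_lg_{kl}\le\kappa$ for each $k$, and every path of positive gains from $i$ to $j$ has at least $n\ge2$ links.*

*(a) As $n\to\infty$,*
$$\sup R=(1+o(1))\,\frac{\kappa}{3\pi}\,\frac{(\log n)^{3/2}}{\sqrt n}.$$

*(b) If the gains must also be reciprocal, $g_{kl}=g_{lk}$, then*
$$\frac{\kappa}{16\pi\,n(n+1)^2}\le\sup R\le\frac{\pi^2\kappa}{2n^3}.$$

Anisotropy thus improves the distance exponent from $3$ to $1/2$. Beyond that, the best architecture gains only a logarithmic factor over a single directed chain. The obstacle is dispersion. Parallel paths average out noise, but $n$ steady links smear a signal over a time of order at least $\sqrt n/\kappa$.

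## IV. Long-Range Information Routing via Periodic Gating

A time-dependent state can suppress dispersion by opening links in sequence. Fix a smooth $2\pi$-periodic coupling function with

$$\gamma'\le1,\qquad \gamma'\ge0\text{ on }[-3,3],\qquad\gamma'=0\text{ on }[-2,1],\qquad\gamma'(2)=1 .\tag{5}$$

Couple all nearest neighbors in a finite box of $\mathbb Z^d$ by $\gamma$, with equal noise. For sites $i,j$ at lattice distance $n\ge2$, let $R^*$ be the supremum of $R$ over boxes containing them, drives and attractive reference states.

**Theorem 3.** *There are $c,C>0$, depending only on $d$, such that for all such $i,j$,*

$$\begin{aligned}
0.368\,n^{-1/2}&\le R^*\le 0.5\,n^{-1/2} &&(d=1),\\
c\,(\log n)^{-2}&\le R^*\le C(\log n)^{-1/2} &&(d=2),\\
c&\le R^*\le\sqrt{d/2} &&(d\ge3).
\end{aligned}$$

*The lower bounds are achieved with time-periodic drives whose amplitudes are bounded independently of $i$ and $j$.*

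By Theorem 2, attractive locked states give $R=O(n^{-1/2}\log^{3/2}n)$ in every dimension. Within attractive lattice dynamics, a distance-independent rate therefore needs both time dependence and a third dimension.

The construction moves samples of the source phase as packets, in the manner of charge-coupled devices [10] and pulse-gated neural chains [11]. Packets travel through a tree of the kind used to prove transience of $\mathbb Z^3$ [12], and then through its mirror image. At most forks a packet is copied into both branches, so that noise averages out when they rejoin. At every fifth fork, successive packets are instead dealt alternately to the two branches. This doubles the time available per link without lowering the total packet rate. In three dimensions, both the timing errors and the noise then have finite sums.

## V. Discussion

The mechanisms that make routing flexible in [2] also set its range. For attractive states with bounded gains and equal, weak noise, the best rate at distance $n$ is of order $n^{-3}$ under reciprocal locking and $n^{-1/2}\log^{3/2}n$ under anisotropic locking. It is of order one under periodic gating in three dimensions. The conductance bound constrains all three regimes.

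The results have limits. The rate refers to the white-noise signals of [2], and we have not optimized over input codes. Theorems 2 and 3 take $\varepsilon\to0$ before $T\to\infty$. The gated states need an external drive and are only neutrally stable, since idle sites are decoupled. The exact power of $\log n$ in two dimensions remains open, as does the question of which other graphs nearly attain the bound of Theorem 1.

## Methods

***Standard facts.*** We use three known results.

**(F1)** Relative entropy $D(\cdot\|\cdot)$ is jointly lower semicontinuous under weak convergence on Polish spaces. Hence so is mutual information [13].

**(F2)** A density on $\mathbb R$ with finite variance and Fisher information $J$ has entropy at least $\frac12\log(2\pi e/J)$ [14].

**(F3)** Let $d\xi=A\xi\,dt+B\,dW$ with $\xi(0)=0$, and let $dy=c^{\mathsf T}\xi\,dt+dW'$ with $W'$ independent of $W$. If $A$ has no eigenvalue with positive real part, then

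$$\frac1T I\big(W|_{[0,T]};y|_{[0,T]}\big)\to\frac1{4\pi}\int_{\mathbb R}\log\big(1+\|c^{\mathsf T}(\mathrm i\nu-A)^{-1}B\|^2\big)\,d\nu .$$

This is Duncan's formula [15] combined with the steady-state Kalman filter of a minimal realization [16].

***Weak-noise limit.*** By Gronwall's inequality, $z^\varepsilon=(\phi-\phi^{\rm ref})/\varepsilon$ converges to the solution of (2) in mean square, uniformly on $[0,T]$, and so does its drift. By (F1), $\liminf I_\varepsilon\ge I_0$.

For the converse, let $\mu$ be Wiener measure and $N$ the number of units. Let $P$ be the joint law of $(W_k)_{k\ne j}$ and $Y=z_j^\varepsilon/\sigma_j$. Write $P_{iY}$ and $P_Y$ for the laws of $(W_i,Y)$ and $Y$. The chain rule gives

$$I_\varepsilon=D(P\|\mu^{\otimes N})-D(P\|P_{iY}\otimes\mu^{\otimes(N-2)})-D(P_Y\|\mu).$$

By Girsanov's theorem, the first term is half the expected integrated square of the drift of $Y$, so it converges. Applying (F1) to the other two terms gives $\limsup I_\varepsilon\le I_0$.

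***Proof of Theorem 1.*** We perturb the source input and hide the perturbation from the target by an adapted change of later inputs. Such shifts are familiar from Malliavin calculus [17]. Their mean square size will bound the information.

Let $v$ minimize (3), and put $b_k=\sum_lK_{kl}(v_l-v_k)_+$. Note that $b_i=0$. Let $B=\{k:v_k=0\}$, which contains $j$. Fix $\lambda>0$, and set $\lambda_i=\lambda$ and $\lambda_k=b_k/v_k$ for $k\notin B\cup\{i\}$.

*Step 1: discretization.* With $\eta=T/M$, consider the Euler scheme

$$x_k^{t+1}=x_k^t+\eta f_k(t\eta,x^t)+\sigma_k\sqrt\eta\,w_k^t,\qquad 0\le t<M,$$

with independent standard normal $w_k^t$. Put $X_s=w_i^s$ and $Y=(x_j^1,\dots,x_j^M)$. Let $G^t$ be the Jacobian of $f$ at $(t\eta,x^t)$. Take $\eta$ so small that $\eta\lambda<1$ and $1+\eta G^t_{kk}-\eta\lambda_k\ge0$ for all $k\notin B$.

*Step 2: hidden perturbations.* For each $s$, define $y^{s,s+1}=\sigma_i\sqrt\eta\,e_i$ and, for $t>s$,

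$$y^{s,t+1}=y^{s,t}+\eta G^ty^{s,t}-\eta u^{s,t},\qquad
u_k^{s,t}=\begin{cases}\lambda_k\,y_k^{s,t},&k\notin B,\\ (G^ty^{s,t})_k,&k\in B.\end{cases}$$

Then $y^{s,t}$ vanishes on $B$. On the space of all $w$, define the vector field

$$V_s=\frac{\partial}{\partial w_i^s}-\sqrt\eta\sum_{t>s}\sum_k\frac{u_k^{s,t}}{\sigma_k}\frac{\partial}{\partial w_k^t}.$$

Differentiating the Euler scheme gives $V_sx^t=y^{s,t}$ for $t>s$, and $V_sx^t=0$ for $t\le s$. Hence $V_s$ annihilates $U_s=(Y,X_0,\dots,X_{s-1})$, while $V_sX_s=1$.

*Step 3: entropy.* Each $u^{s,t}$ is bounded and depends only on $w^0,\dots,w^{t-1}$. For smooth compactly supported $F$, Gaussian integration by parts therefore gives

$$E\,\partial_1F(X_s,U_s)=E[\delta_sF(X_s,U_s)],\qquad \delta_s=w_i^s-\sqrt\eta\sum_{t>s}\sum_k\frac{u_k^{s,t}w_k^t}{\sigma_k}.$$

Thus the conditional law of $X_s$ given $U_s$ has a density with score $-E[\delta_s\mid X_s,U_s]$. Its mean Fisher information is at most $E\delta_s^2$. By (F2) and Jensen's inequality,

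$$I(X_s;U_s)\le\tfrac12\log E\delta_s^2\le\tfrac12(E\delta_s^2-1).$$

The summands of $\delta_s$ are orthogonal and the $X_s$ are independent. The chain rule yields

$$I(X;Y)=\sum_sI(X_s;U_s)\le\frac\eta2\sum_{t<M}\sum_k\sigma_k^{-2}\,E\sum_{s<t}(u_k^{s,t})^2.\tag{6}$$

*Step 4: a maximum principle.* Put $m_k^t=\big(\sum_{s<t}(y_k^{s,t})^2\big)^{1/2}$ and $a^2=\sigma_i^2/(\lambda(2-\eta\lambda))$. We claim that $m_k^t\le a\,v_k$ for every realization.

This holds at $t=0$, and at all times on $B$. For $k\notin B$, the recursion for $y_k$ has nonnegative coefficients that do not depend on $s$. The hypotheses on $f$ give $(G^tv)_k\le b_k$. If the claim holds at time $t$, Minkowski's inequality gives

$$\Big(\sum_{s<t}(y_k^{s,t+1})^2\Big)^{1/2}\le a\,(v_k+\eta b_k-\eta\lambda_kv_k).$$

For $k\ne i$ the right side is $av_k$, and the new term $s=t$ vanishes. For $k=i$ we obtain $(m_i^{t+1})^2\le a^2(1-\eta\lambda)^2+\sigma_i^2\eta=a^2$. This proves the claim.

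*Step 5: conclusion.* The claim bounds $(\sum_{s<t}(u_k^{s,t})^2)^{1/2}$ by $a\lambda$ for $k=i$, and by $ab_k$ for $k\notin B\cup\{i\}$. For $k\in B$, Minkowski's inequality gives the bound $a\sum_lK_{kl}v_l=ab_k$. So (6) becomes

$$I(X;Y)\le\frac{T(\lambda^2+\mathcal C)}{2\lambda(2-\eta\lambda)}.$$

As $\eta\to0$, the interpolated input and output converge jointly in law to $(W_i,x_j)$. By (F1), their mutual information is at most $T(\lambda+\mathcal C/\lambda)/4$. Taking the infimum over $\lambda$ finishes the proof. ∎

***Proof of the Corollary.*** Part (a) is Theorem 1 applied to (2).

For (b), extend each $\gamma_{kl}$ affinely outside its interval. Theorem 1 applies to the modified system, and $\varepsilon$ cancels in (3). Write $X=W_i$ and $Y=\phi_j$, and let $\tilde Y$ be the modified output. Then $Y=\tilde Y$ outside the exit event $\mathcal E$. Conditioning on $1_{\mathcal E}$ changes a mutual information by at most the binary entropy $h(p)$, so

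$$I(X;Y)\le I(X;\tilde Y)+2h(p)+p\,I(X;Y\mid\mathcal E).$$

Let $Q$ be the Girsanov transform of the underlying measure $P$ that removes the drift of $\phi_j$. Under $Q$, $X$ and $Y$ are independent. Hence the last term is at most

$$p\,D\big(P(\cdot\mid\mathcal E)\,\|\,Q\big)\le p\log(1/p)+\sqrt p\,\|\log(dP/dQ)\|_{L^2(P)}.$$

The drift is bounded, so the norm is at most $C(1+T/\varepsilon^2)$. Both $h(p)$ and $p\log(1/p)$ are $O(\sqrt p)$. ∎

***Locked states and the examples.*** Let all $\sigma_k=1$. Let $G$ be the constant drift matrix of (2), and let $A$ be $G$ with row and column $j$ deleted. For $k\ne j$, put

$$a_k(s)=\sum_{l\ne j}g_{jl}\,[(s-A)^{-1}]_{lk}.$$

Subtract from $dz_j$ all drift terms generated by the past of $z_j$, directly or through other units. This is an invertible Volterra transformation, and it leaves an observation $y$ of the form (F3). The spectral condition holds for attractive states by Gershgorin's theorem.

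Let $W$ denote all inputs except $W_j$. Applying (F3) to both terms of $I(W_i;y)=I(W;y)-I(W;y\mid W_i)$ gives

$$R=\frac1{4\pi}\int_{\mathbb R}\log\Big(1+\frac{|a_i|^2}{1+\sum_{k\ne i,j}|a_k|^2}\Big)d\nu,\qquad s=\mathrm i\nu.\tag{7}$$

For the directed chain, $\sum_{k\ne j}|a_k|^2$ telescopes to $K_n^2/\nu^2$. Thus

$$R=-\frac1{4\pi}\int\log\Big(1-\prod_r(1+\nu^2/K_r^2)^{-1}\Big)d\nu .$$

For $n=1$ this is $K_1/2$. In general the product is at least $e^{-\nu^2/\mathcal C}$, and expanding the logarithm gives the lower bound in (4).

For the parallel relays, the fraction in (7) is $\nu^{-2}[1/q+(1+\nu^2)/\Gamma^2]^{-1}$. It increases to $q/\nu^2$ as $\Gamma\to\infty$.

For the ladder, take two units on each rung $0,\dots,n$, with the source on rung $0$ and the target on rung $n$ of the same side. Each unit beyond rung $0$ has gain $2$ from its own predecessor and gain $-1$ from the opposite predecessor. The eigenvalues of $A$ are $0$ and $-1$, so (7) applies. On rung $r$ with $0<r<n$,

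$$a_k=\frac{1\pm3^{n-r}}{2(1+s)^{n-r}}.$$

On rung $0$ there is an extra factor $(1+s)/s$. For $1\le\nu\le2$ we have $3/|1+s|\ge3/\sqrt5>1$. Summing the geometric series shows that the fraction in (7) is bounded below there, uniformly in $n$. In contrast, (3) with $K=|g|$ is $O(1/n)$.

***Proof of Theorem 2(a).*** Rescale time so that $\kappa=1$. Consider the random walk that jumps from $k$ to $l$ at rate $g_{kl}$, and let $S_k$ be its hitting time of $k$. Put

$$h_l(s)=E_l[e^{-sS_i};\,S_i<S_j],\qquad F(s)=[(s-A)^{-1}]_{ii}.$$

The strong Markov property gives $a_i=F\sum_lg_{jl}h_l$.

Run the walk with a rate-one Poisson clock, allowing idle jumps. If $g_{jl}>0$, reaching $i$ from $l$ takes at least $n-1$ clock rings. The waiting times are independent of the jump sequence, so

$$|a_i(\mathrm i\nu)|^2\le \rho(\nu)\,|F(\mathrm i\nu)|^2,\qquad \rho(\nu)=(1+\nu^2)^{-(n-1)}.$$

It remains to control feedback onto the source. Row $i$ of the resolvent equation reads $1/F=s+\sum_lg_{il}(1-h_l)$. Hence $\operatorname{Re}F\ge0$ in the right half-plane, and $sF\to1$ as $s\to+\infty$.

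For $\lambda>0$, the function $\log|1+\lambda F|$ is therefore nonnegative and harmonic, and it dominates the Poisson integral of its boundary values. Multiplying this inequality by $s$ and letting $s\to+\infty$ gives the Bode-type bound $\int\log|1+\lambda F|\,d\nu\le\pi\lambda$. Since $1+\lambda^2|F|^2\le|1+\lambda F|^2$,

$$\frac1{4\pi}\int\log(1+\lambda^2|F|^2)\,d\nu\le\frac\lambda2 .$$

Now use $\log(1+\rho|F|^2)\le\log(1+|F|^2/n)+\log_+(n\rho)$ in (7):

$$R\le\frac1{2\sqrt n}+\frac1{4\pi}\int\big(\log n-(n-1)\log(1+\nu^2)\big)_+d\nu=(1+o(1))\frac{(\log n)^{3/2}}{3\pi\sqrt n}.$$

For the lower bound, let the source feed $n$ disjoint directed chains of $n-1$ relays with unit gains. Join the end of each chain to $j$ with gain $1/n$. The in-phase state with $\gamma_{kl}=g_{kl}\sin$ realizes these gains. Here $|a_i|^2=\rho/\nu^2$ and $\sum_{k\ne i,j}|a_k|^2\le1$, so

$$R\ge\frac1{4\pi}\int_{\nu^2\le(\log n)/n}\Big(\log\frac n{2\log n}-n\nu^2\Big)d\nu .$$

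This has the same asymptotics. ∎

***Proof of Theorem 2(b).*** Again let $\kappa=1$. Fix $s=\mathrm i\nu\ne0$, and put $\psi_j=1$ and $\psi_k=a_k$ for $k\neq j$. By symmetry of $G$, the vector $(s-G)\psi$ vanishes off $j$, and $\psi_k=E_k[e^{-sS_j};S_j<\infty]$. Formula (7) becomes

$$R=-\frac1{4\pi}\int\log\big(1-|\psi_i|^2/\|\psi\|^2\big)\,d\nu .$$

If $k\ne j$ and $\psi_k\ne0$, the equation $(s+\sum_lg_{kl})\psi_k=\sum_lg_{kl}\psi_l$ forces some neighbor of $k$ to have strictly larger modulus. So if $\psi_i\ne0$, there is a path from $i$ to $j$ along which $|\psi|$ increases. With $m=\lceil n/2\rceil$, this path has at least $n-m+1\ge\max(2,n/2)$ sites at distance at least $m$ from $j$.

We now use Chebyshev polynomials, as in [18]. Let $P(x)=T_m(1+x)$. The spectrum of $G$ lies in $[-2,0]$, so $\|P(G)\|\le1$. The vector $(P(G)-P(s))\psi$ is a polynomial of degree at most $m-1$ in $G$ applied to $e_j$. It therefore vanishes at all sites at distance at least $m$ from $j$. Consequently

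$$\max(2,n/2)\,|P(s)|^2\,|\psi_i|^2\le\|\psi\|^2 .$$

All roots of $P$ are real and $P(0)=1$. Hence $|P(s)|^2\ge1+\nu^2/\alpha^2$, where $\alpha=1-\cos(\pi/(2m))\le\pi^2/(2n^2)$. Using $-\log(1-x)\le2x$ on $[0,\frac12]$ and integrating gives $R\le\alpha/n$.

For the lower bound, take a path of $n$ links with gains $\frac12$ in both directions. Then $E_iS_j=n(n+1)$ and $\|\psi\|^2\le n+1$. Moreover $|\psi_i|\ge\frac12$ whenever $|\nu|\le1/(2n(n+1))$. Integrating over this interval proves the claim. ∎

***Proof of Theorem 3.*** The upper bounds follow from Corollary (a) with $K=1$ on lattice links.

- For $d=1$, interpolate $v$ linearly between $i$ and $j$. This gives $\mathcal C\le1/n$.
- For $d=2$, take $v_k=\big(1-\log(1+r)/\log(1+n)\big)_+$ with $r=|k-i|_1$. Each of the $4r$ sites at distance $1\le r\le n$ contributes $O(r^{-2}\log^{-2}n)$, so $\mathcal C=O(1/\log n)$.
- For $d\ge3$, the indicator function of $i$ gives $\mathcal C\le2d$.

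For $d=1$, the locked state whose phase drops by $2$ per site from $i$ to $j$ is a directed chain with unit gains, so (4) gives the lower bound. From now on $d\ge2$, and $C$ denotes constants depending only on $d$.

*Step 1: a double tree in the lattice.* By symmetry, assume $i=0$ and that $j$ has nonnegative coordinates. Let $Z\ge n/d$ be its largest coordinate, and call that direction vertical. Choose $e=\min(d-1,2)$ horizontal directions.

We grow a tree upward from $i$ in the grid $(6\mathbb Z)^e\times2\mathbb Z$. Each tree edge consists of an optional horizontal grid step followed by a vertical grid step, so it has at most eight lattice links.

An array of $q$ columns $x=0,\dots,q-1$ is doubled in $q$ layers. In layer $t<q$, the columns with $x\ge q-t$ move one grid step to the right. Their paths are disjoint, and column $x$ ends at position $2x$. In layer $q$, each column forks to positions $2x$ and $2x+1$. Cycling through the $e$ directions, $Q$ forks take $H_Q=\sum_{\beta<Q}2^{\lfloor\beta/e\rfloor}$ layers. Choose the largest $Q\ge0$ with $8H_Q\le Z$.

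Hang a vertically reflected copy of the tree from $j$. The two leaf arrays are at least $Z/2$ apart vertically. We can therefore join corresponding leaves by translates of one monotone lattice path that advances by at most $2$ in each horizontal coordinate at each height. Within two consecutive heights, each horizontal coordinate of this path varies by at most $4$. So distinct translates neither meet nor are adjacent. Count each link of these paths as an edge.

The result is an induced subgraph of $\mathbb Z^d$, and we take any box containing it. Its edges form stages $h=1,\dots,H$ from $i$ to $j$, with $H\le Cn$.

Label each tree edge by the binary word of fork choices leading to it from its root, using matching labels in the two trees. Connecting edges inherit the label of their leaves. All words in stage $h$ have the same length $\beta_h$, and $|\beta_{h+1}-\beta_h|\le1$. By construction and maximality of $Q$,

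$$\#\{h:\beta_h=\beta\}\le C\,2^{\beta/e}.\tag{8}$$

*Step 2: the schedule.* Set

$$\theta=1,\quad m_h=\lfloor\beta_h/5\rfloor\quad(d\ge3);\qquad\quad\theta=2\log(n+1),\quad m_h=0\quad(d=2).$$

Let $\tau=100\theta$, $t_0=0$ and $t_h=t_{h-1}+8\theta2^{m_h}$.

Packet $r\in\mathbb Z$ uses an edge of stage $h$ if the letters in positions $5,10,\dots,5m_h$ are the binary digits of $r\bmod2^{m_h}$, least significant first. It uses this edge during the window $r\tau+[t_{h-1},t_h)$. Divide the window into eight equal slots. An edge with $\ell$ links activates them in order in the last $\ell$ slots. Each link is oriented from its *tail*, nearer $i$, to its *head*.

Distinct packets never interfere. Suppose $r\ne r'$ use edges in stages $h,h'$ that meet or are joined by a lattice link. Then $|h-h'|\le2$, and the two words agree in their first $\beta_h-2$ letters. Hence $|r-r'|\tau\ge50\,\theta2^{m_h}$. The windows from stage $h$ to stage $h'$ have total length at most $48\,\theta2^{m_h}$. So one packet leaves these stages before the other enters them.

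For a single packet, all simultaneously active links lie in one stage, with at most one per edge. Edges of a stage meet only at a common start or a common end, and links entering a common end are active together. The subgraph is induced. It follows that no site is a tail and a head of active links at once, and that such a tail and head are adjacent only across an active link.

*Step 3: the reference state.* In each slot, use a rescaled copy $\chi(t)\in[0,1]$ of one smooth bump that vanishes near the ends and equals $1$ on the middle half. Give tails of active links the phase $+\chi$, their heads the phase $-\chi$, and all other sites the phase $0$. A common rotation may be added.

Define $\omega_k(t)$ by requiring that this trajectory solve (1) with $\varepsilon=0$. These drives are periodic. They are uniformly bounded because slots have length at least $1$.

By (5), an active link has gain $\gamma'(2\chi)\in[0,1]$, which equals $1$ for at least half its slot. For all other ordered pairs of neighbors the phase difference lies in $[-2,1]$, so the gain is zero.

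*Step 4: the transmission error.* Fix $r\ge0$ and $t=r\tau+t_H$. Run a walk $\Xi_s$ backward in time from site $j$ at time $t$, jumping from $k$ to $l$ at rate $g_{kl}(s)$. It moves toward $i$ and is absorbed there at some time $S$, possibly negative. Variation of constants in (2) gives

$$z_j(t)=\sum_k\int_0^tP(\Xi_s=k)\,dW_k(s).$$

Since $P(\Xi_s=i)=P(S\ge s)$, the Itô isometry yields

$$E\big(z_j(t)-W_i(r\tau)\big)^2\le E|S-r\tau|+\sum_{k\ne i}\int_0^t P(\Xi_s=k)^2\,ds.\tag{9}$$

Consider the walk at a head site of stage $h$. In each slot in which an incoming link is active, it fails to leave with probability at most

$$p_h=\exp(-\theta2^{m_h}/2)\le e^{-1/2}.$$

After a success, Step 2 shows that its next opportunity belongs to the same packet. After a failure, it waits for the preceding packet through that site, whose index is lower by at most $2^{m_h}$.

The walk visits at most eight head sites per stage, and the expected number of failures at each is at most $p_h/(1-p_h)$. It is absorbed during the first window of its final packet. Therefore

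$$E|S-r\tau|\le C\theta\Big(1+\sum_h2^{m_h}p_h\Big).$$

The same count shows that its expected time at head sites of stage $h$ is at most $C\theta2^{m_h}$.

At a fork of the target's tree whose letter is not prescribed by the packet index, the two incoming links have identical gains. The walk therefore chooses these letters by independent fair coins. Visiting a given head site of stage $h$ fixes at least $\beta_h-m_h-1$ of them, so $P(\Xi_s=k)\le2^{1+m_h-\beta_h}$ at that site. Thus, uniformly in $r$, the error (9) is at most

$$V=C\theta\Big(1+\sum_h\big(2^{m_h}p_h+2^{2m_h-\beta_h}\big)\Big).$$

For $d\ge3$, (8) bounds the sum by

$$C\sum_{\beta\ge0}\Big(2^{7\beta/10}\exp\big(-2^{\lfloor\beta/5\rfloor-1}\big)+2^{-\beta/10}\Big)<\infty,$$

so $V\le C$. For $d=2$, the sum is at most $H/(n+1)+C(Q+1)$, so $V\le C\log^2n$.

*Step 5: from error to rate.* Put $L=\tau\lceil16V/\tau\rceil$. The increments of $W_i$ over consecutive intervals of length $L$ are independent normal variables of variance $L$. After the fixed delay $t_H$, each is estimated by a difference of two samples of $z_j$, with mean square error at most $4V\le L/4$. By the Gaussian maximum-entropy bound, each increment contributes at least $\log2$ to the mutual information. Hence

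$$R\ge\frac{\log2}{16V+\tau},$$

which gives both remaining lower bounds. ∎
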